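# Rate-optimal sparse precision matrices for diffusion-based Matérn fields of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion-based spatio-temporal Matérn fields have three real exponents, which control smoothness and non-separability. Their Kronecker representation, due to Lindgren, Bakka, Bolin, Krainski and Rue, requires an integer temporal exponent, is sparse only for special spatial exponents, and has no error bound. We remove these three limitations. We first show that every field in the family is an explicit positive mixture of separable Markov fields. For a finite element basis with $n_t$ temporal and $n_s$ spatial functions, we then construct a Gaussian Markov random field whose precision matrix has $O(n_tn_s)$ non-zero entries in total, with no logarithmic factor. When the order of the elements is sufficient, its mean square error and its trace norm covariance error are within a constant of the best possible for any Kronecker basis of these dimensions. A variant with $O(N)$ non-zero entries attains the rate of the $N$-term Karhunen–Loève expansion. For sub-critical models this is polynomially faster than any single Kronecker basis allows.

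## 1. Introduction

### 1.1. Computing with spatio-temporal models

Spatio-temporal Gaussian fields are mostly used as latent components of hierarchical models. Software for such models relies on Gaussian Markov random fields (GMRFs), that is, Gaussian vectors with sparse precision matrices, linked to the data by local basis functions (Lindgren et al., 2011). In practice, the usable members of a covariance family are those with such a representation.

The diffusion-based extension of the Matérn fields (DEMF) of Lindgren et al. (2024) consists of the time-stationary solutions of

$$
\left(-\gamma_t^2\partial_t^2+L^{\alpha_s}\right)^{\alpha_t/2}u=\mathrm d\mathcal E. \tag{1}
$$

Here $L$ is a spatial operator such as $\gamma_s^2-\Delta$, and the noise is white in time with spatial precision $\gamma_e^2L^{\alpha_e}$. To vary the smoothness and non-separability continuously, one needs real values of all three exponents.

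### 1.2. Markov approximations of fractional Matérn fields

In space, fractional powers are commonly handled by quadrature or rational approximation (Bonito and Pasciak, 2015; Bolin and Kirchner, 2020). Bolin et al. (2024b) obtain a sum of independent GMRFs, and use of the order of $\log^2h$ full-size components to match the finite element error at mesh width $h$. Bolin et al. (2024a) treat processes on intervals in a similar way.

Harbrecht et al. (2021) obtain linearly many non-zero entries by wavelet compression, for fields defined by elliptic pseudodifferential operators on smooth closed manifolds. None of these results covers (1), where a fractional power is applied to a sum of temporal and fractional spatial operators.

### 1.3. Discretisations of the diffusion-based family

Theorem 2 of Lindgren et al. (2024) gives the precision matrix in a Kronecker basis as a sum of $2\alpha_t+1$ Kronecker products, for $\alpha_t\in\mathbb N$. With finite elements, it is sparse when the spatial powers that occur are integers. Temporal stationarity is approximated by boundary corrections for $\alpha_t\le2$, and the error is not estimated.

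Kirchner and Willems (2022) developed the regularity theory for fractional exponents. Auestad et al. (2024) proved finite element rates for parabolic equations, corresponding to $\alpha_t=1$ and $\alpha_s=2$. For fractional $\alpha_t$, Furset (2024) analysed a simulation method based on the eigenfunctions of $L$.

The closest work is Furset et al. (2026), which allows inference for all exponents by attaching an ARMA process to each eigenfunction. It requires the eigenfunctions, and the ARMA order must grow as the time step shrinks. Its pointwise covariance bound is of at most first order in the time step.

We give a finite element GMRF for all exponents, with a number of non-zero entries proportional to the number of basis functions, and with matching upper and lower error bounds. The main new steps are the positivity of a mixing density and an allocation of meshes to the mixture components that makes their sizes summable.

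Several of the tools are established. Mixing separable covariances is a known way to define non-separable ones (Ma, 2002; Fonseca and Steel, 2011). Our contour integral is a two-variable Stieltjes inversion in the spirit of Kato (1960), and Gaussian quadrature on dyadic intervals is used by Bonito and Pasciak (2015). Nychka et al. (2015) sum GMRFs at different resolutions. Balancing resolutions across terms is the principle of sparse grids (Bungartz and Griebel, 2004), applied to fractional diffusion by Banjai et al. (2019).

### 1.4. Outline

Section 2 gives the mixture representation. Section 3 contains the precision matrix constructions, with the main result in Theorem 2, and Section 4 discusses their scope. The detailed proofs are in the appendices.

## 2. Diffusion-based fields as mixtures of separable Markov fields

Let $\mathcal D$ be a bounded domain or compact manifold of dimension $d$. Let $L$ be self-adjoint and positive definite on $L^2(\mathcal D)$, with orthonormal eigenbasis $(e_k)$ and non-decreasing eigenvalues $\lambda_k\asymp k^{2/d}$. After rescaling $L$, time and $u$, we may assume $\gamma_t=\gamma_e=1$ and $\lambda_1\ge1$.

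A field has *spectrum* $g$ if it equals $\sum_kz_k(t)e_k$, where the $z_k$ are independent centred stationary Gaussian processes with spectral densities $g(\cdot,\lambda_k)/(2\pi)$. The solution $u$ of (1) has spectrum

$$
f(\omega,\lambda)=(\omega^2+\lambda^{\alpha_s})^{-\alpha_t}\lambda^{-\alpha_e}.
$$

We allow all real $\alpha_s,\alpha_e\ge0$ and $\alpha_t>1/2$ for which $\nu_s>0$, where

$$
\nu_s=\alpha_e+\alpha_s(\alpha_t-\tfrac12)-\tfrac d2,\qquad \nu_t=\min\{\alpha_t-\tfrac12,\ \nu_s/\alpha_s\}
$$

are the smoothness indices and $\nu_s/0=\infty$. These are exactly the models with finite variance.

Fix integers $p$ and $q$ with

$$
p\ge2\alpha_t,\qquad q\ge2(\alpha_s\alpha_t+\alpha_e),\qquad q>2\alpha_s. \tag{2}
$$

In particular, $p\ge2$ and $q>d$. For scales $\xi,\zeta>0$, define

$$
g_{\xi,\zeta}(\omega,\lambda)=\frac1{1+(\omega/\xi)^{2p}}\cdot\frac1{1+(\lambda/\zeta)^q}.
$$

This is the spectrum of a separable field whose precision operator is a polynomial in $\partial_t$ and $L$.

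**Theorem 1.** *With principal branches of the powers, let*

$$
w(\xi,\zeta)=\frac{pq}{\pi^2}\operatorname{Re}\left\{f\big(\xi e^{\mathrm i\pi/(2p)},\zeta e^{-\mathrm i\pi/q}\big)-f\big(\xi e^{\mathrm i\pi/(2p)},\zeta e^{\mathrm i\pi/q}\big)\right\}.
$$

*Then $w>0$ on $(0,\infty)^2$, and for all $\omega\in\mathbb R$ and $\lambda>0$,*

$$
f(\omega,\lambda)=\int_0^\infty\!\!\int_0^\infty w(\xi,\zeta)\,g_{\xi,\zeta}(\omega,\lambda)\,\frac{\mathrm d\xi}{\xi}\frac{\mathrm d\zeta}{\zeta}. \tag{3}
$$

*Proof.* The identity comes from the residue theorem on two sectors. Positivity follows by comparing the moduli and arguments of the two terms in $w$. See Appendix C.1. ∎

## 3. Sparse Hilbert space representations

### 3.1. Approximation spaces and error measures

We consider $u$ on a time interval $[0,T]$, as an element of $H=L^2(0,T)\otimes L^2(\mathcal D)$. For centred Gaussian fields with covariance operators $\Sigma$ and $\widetilde\Sigma$, put

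$$
D_1(u,\tilde u)=\|\Sigma-\widetilde\Sigma\|_{\rm tr},\qquad D_2(u,\tilde u)=\inf\mathrm E\|u-\tilde u\|_H^2,
$$

where the infimum is over couplings. Thus $D_2$ is the squared Wasserstein distance. The trace norm $D_1$ dominates the $L^2$ error of the covariance function.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model, on $T$, $p$, $q$ and on the finite element family, but not on the resolutions or scales. We write $[A]=1$ if the statement $A$ holds, and $[A]=0$ otherwise.

In time, let $U_i$ be the space of $C^{p-1}$ piecewise polynomials of degree at most $2p-1$ on $2^i$ equal subintervals. We use the Hermite basis, whose coefficients are the values and first $p-1$ derivatives at the knots. These spaces are nested, and $\dim U_i=p(2^i+1)$.

In space, let $V_0\subset V_1\subset\cdots$ be finite element subspaces of the domain of $L^{1/2}$. At level $j$, write $h=2^{-j}$, let $P_h$ be the orthogonal projector onto $V_j$, and let $L_h$ be the Galerkin operator. Let $\mathbf C$ be the mass matrix and $\mathbf K$ the matrix of the form $\langle L^{1/2}\cdot,L^{1/2}\cdot\rangle$. We assume the following.

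* **(F1)** $\dim V_j\asymp h^{-d}$, $\|L_h\|\lesssim h^{-2}$, and the condition number of $\mathbf C$ is $O(1)$.
* **(F2)** In the joint sparsity graph of $\mathbf C$ and $\mathbf K$, balls of radius $m\ge1$ have $O(m^d)$ vertices. The matrices of the inclusions $V_j\subset V_{j'}$ have $O(1)$ non-zero entries per row.
* **(F3)** For an integer $r\ge2$, called the order of the elements,
$$\|(L_h^{-1}P_h-L^{-1})L^{-\theta}\|\lesssim h^{2+2\theta},\qquad 0\le\theta\le r/2-1.$$

Conditions (F1) and (F2) hold for Lagrange elements on nested, shape-regular, quasi-uniform meshes. Condition (F3) is the usual $L^2$ error estimate for elliptic problems (Thomée, 2006, Chapter 2). It holds with $r=2$ for linear elements on convex polytopes, for uniformly elliptic operators with Lipschitz coefficients and Dirichlet or Neumann conditions. It holds for every $r$, with elements of degree $r-1$, when $L=\gamma_s^2-\Delta$ on a rectangle or flat torus.

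In addition to (2), we from now on take

$$
q\ge2r+4\lfloor d/4\rfloor. \tag{4}
$$

### 3.2. Precision matrices for a Kronecker basis

Each component of (3) is discretised by one Kronecker product. Consider the stationary process with spectral density $(2\pi)^{-1}\{1+(\omega/\xi)^{2p}\}^{-1}$, and let $\mathbf J_\xi$ be the exact precision matrix of its Hermite coefficients. This matrix is block tridiagonal (Appendix B.1), and it involves no boundary condition or boundary correction.

For the spatial factor we use

$$
\mathbf S_\zeta=\mathbf C+\zeta^{-q}\mathbf K(\mathbf B_\ell\mathbf K)^{q-1},\qquad 
\mathbf B_\ell=\frac1{\|\mathbf C\|}\sum_{k=0}^{\ell-1}\Big(\mathbf I-\frac{\mathbf C}{\|\mathbf C\|}\Big)^k. \tag{5}
$$

The matrix $\mathbf B_\ell$ approximates $\mathbf C^{-1}$, and takes the place of mass lumping. Both $\mathbf B_\ell$ and $\mathbf S_\zeta$ are positive definite. By (F2), $\mathbf S_\zeta$ has $O(\ell^d)$ non-zero entries per row.

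Our precision matrices have the form

$$
\mathbf Q=\mathbf M^\top\operatorname{diag}_n\!\big(w_n^{-1}\,\mathbf J_{\xi_n}\otimes\mathbf S_{\zeta_n}\big)\,\mathbf M. \tag{6}
$$

The nodes $(\xi_n,\zeta_n)$ and weights $w_n>0$ come from Gauss–Legendre quadrature of (3). Each component has its own temporal level, spatial level and value of $\ell$. The matrix $\mathbf M$ is unit block triangular, and its non-zero off-diagonal blocks are negated Kronecker products of inclusion matrices.

**Theorem 2.** *Let $(\alpha_t,\alpha_s,\alpha_e)$ be any exponents allowed in Section 2, and assume (2), (4) and (F1)–(F3).*

*(i) Let $I,J\ge0$ be integers, and put $\tau=2^{-I}$, $h=2^{-J}$, $n_t=\dim U_I$ and $n_s=\dim V_J$. There is a GMRF with positive definite precision matrix of the form (6), having $O(n_tn_s)$ variables and $O(n_tn_s)$ non-zero entries, whose last block is the coefficient vector of a field $\tilde u\in U_I\otimes V_J$. For both $\kappa=1$ and $\kappa=2$,*

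$$
D_\kappa(u,\tilde u)\lesssim\tau^{2\nu_t}(1+I)^{[\alpha_e=d/2]}+h^{\min(2\nu_s,\kappa r)}(1+J)^{[2\nu_s=\kappa r]}. \tag{7}
$$

*(ii) Let $U\subset L^2(0,T)$ and $V\subset L^2(\mathcal D)$ be arbitrary subspaces of dimensions $n_t,n_s\ge1$. Every centred Gaussian field $u'$ with values in $U\otimes V$ satisfies, for $\kappa=1,2$,*

$$
D_\kappa(u,u')\gtrsim n_t^{-2\nu_t}(\log2n_t)^{[\alpha_e=d/2]}+n_s^{-2\nu_s/d}. \tag{8}
$$

*In particular, when $\kappa r>2\nu_s$, the error of $\tilde u$ is optimal up to a constant, uniformly in $I$ and $J$.*

*Proof.* We divide (3) into dyadic cells. Slowly varying components need more quadrature nodes, but they can be placed on coarser time grids, and the second effect dominates. The matrix $\mathbf M$ replaces the components by their partial sums. See Appendix C.3. ∎

Since $\tilde u$ is an ordinary Kronecker expansion, the observation matrix is the usual one, padded with zero columns. With Lagrange elements, conditioning on any number of point observations with independent Gaussian errors leaves $O(n_tn_s)$ non-zero entries.

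### 3.3. Attaining the Karhunen–Loève rate

By (8), a Kronecker basis with $N=n_tn_s$ functions has error at least of order $N^{-2\rho_0}$. The best exponent over all bases turns out to be $\rho$, where

$$
\rho_0=\Big(\frac1{\nu_t}+\frac d{\nu_s}\Big)^{-1},\qquad \rho=\min\Big\{\alpha_t-\frac12,\ \frac{\nu_s}{\alpha_s+d}\Big\}.
$$

**Theorem 3.** *Under the assumptions of Theorem 2, let $\kappa\in\{1,2\}$, $N\ge2$ and*

$$
E_N=N^{-2\rho}(\log N)^{2\alpha_t[\alpha_e=d\alpha_t]}.
$$

*(i) Suppose that*

$$
2\rho\Big(\frac dr+\frac1{p-1/2}\Big)<\kappa. \tag{9}
$$

*There is a GMRF with positive definite precision matrix of the form (6), having $O(N)$ variables and $O(N)$ non-zero entries, that represents a field $\tilde u$ with $D_\kappa(u,\tilde u)\lesssim E_N$. This field is a sum of $O(\log N)$ Kronecker expansions whose coefficient vectors are blocks of the GMRF.*

*(ii) Every centred Gaussian field $u'$ with values in an $N$-dimensional subspace of $H$ satisfies $D_\kappa(u,u')\gtrsim E_N$.*

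*Proof.* We keep the cells on which $f$ exceeds a threshold, and refine each according to the size of the excess. See Appendix C.4. ∎

Part (ii) applies in particular to the truncated Karhunen–Loève expansion. Condition (9) holds for large $p$ whenever $\kappa r>2\rho d$, and hence whenever $\kappa r>2\nu_s$.

For sub-critical models, $\alpha_e>d/2$, we have $\nu_t=\alpha_t-1/2<\nu_s/\alpha_s$, and therefore $\rho>\rho_0$. For these models, even with integer exponents, Theorem 3 improves by a power of $N$ on every discretisation in a single Kronecker basis.

### 3.4. Arbitrary meshes and time points

The mixture can also be used without (F1)–(F3), at a logarithmic cost. Let $\mathbf C$ and $\mathbf K$ be any positive definite matrices whose generalised eigenvalues lie in $[1,\lambda_{\max}]$. Define the spatially discretised stationary solution as in Section 2, using these eigenvalues and $\mathbf C$-orthonormal eigenvectors. Let $\boldsymbol\Sigma$ be its covariance matrix at $n_t$ time points with gaps of at least $\tau\in(0,1]$, and form $\mathbf J_\xi$ with these points as knots.

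**Proposition 1.** *For $0<\varepsilon<1$ there are $O(\log^4\{2n_t\lambda_{\max}/(\tau\varepsilon)\})$ independent Gaussian vectors with precision matrices*

$$
w_n^{-1}\,\mathbf J_{\xi_n}\otimes\{\mathbf C+\zeta_n^{-q}\mathbf K(\mathbf C^{-1}\mathbf K)^{q-1}\}
$$

*whose sum, with the derivative coordinates omitted, has covariance between $(1-\varepsilon)\boldsymbol\Sigma$ and $(1+\varepsilon)\boldsymbol\Sigma$ in the positive semidefinite order. The implied constant does not depend on $\mathbf C$, $\mathbf K$ or the time points.*

*Proof.* See Appendix C.5. ∎

These matrices are sparse for the mass-lumped elements used by Lindgren et al. (2024).

### 3.5. Examples

Table 1 lists the four example models of Lindgren et al. (2024) and two fractional models. The stated orders $(p,q)$ satisfy (2), (4) and (9) for linear elements and $\kappa=2$. For the widely used separable model DEMF(1,0,2), Theorem 3 doubles the convergence exponent, up to a logarithm.

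**Table 1.** Convergence exponents for $d=2$.

| $(\alpha_t,\alpha_s,\alpha_e)$ | $\nu_t$ | $\nu_s$ | $(p,q)$ | $\rho_0$ | $\rho$ |
|---|---|---|---|---|---|
| (1, 0, 2) | 1/2 | 1 | (2, 4) | 1/4 | 1/2 |
| (1, 2, 1) | 1/2 | 1 | (2, 6) | 1/4 | 1/4 |
| (2, 0, 2) | 3/2 | 1 | (4, 4) | 3/8 | 1/2 |
| (2, 2, 0) | 1 | 2 | (4, 8) | 1/2 | 1/2 |
| (3/2, 2, 0) | 1/2 | 1 | (3, 6) | 1/4 | 1/4 |
| (3/2, 1/2, 3/2) | 1 | 1 | (3, 5) | 1/3 | 2/5 |

## 4. Discussion

Measured by the number of variables and non-zero precision entries, a fractional DEMF model costs only a constant factor more than an integer one. The construction needs no eigenfunctions, and it allows spatially varying coefficients in $L$. The errors are measured against the exactly stationary solution over the whole time interval.

The results are asymptotic, and we have not tested the construction numerically. The constants may be large, and high powers $q$ give ill-conditioned matrices. We have counted the entries of $\mathbf Q$, but not the fill-in of its Cholesky factor. Our error norms are integrated, so they do not imply the pointwise bounds of Furset et al. (2026). Finally, for integer exponents, (6) differs from the matrix of Lindgren et al. (2024): the lower bound (8) applies to their discretisation, but the upper bound (7) is proved only for ours.

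## References

Auestad, Ø. S., Fuglstad, G.-A., Jakobsen, E. R. and Lang, A. (2024) Finite element approximation of parabolic SPDEs with Whittle–Matérn noise. arXiv:2406.11041.

Banjai, L., Melenk, J. M., Nochetto, R. H., Otárola, E., Salgado, A. J. and Schwab, C. (2019) Tensor FEM for spectral fractional diffusion. *Found. Comput. Math.*, 19, 901–962.

Bolin, D. and Kirchner, K. (2020) The rational SPDE approach for Gaussian random fields with general smoothness. *J. Comput. Graph. Statist.*, 29, 274–285.

Bolin, D., Mehandiratta, V. and Simas, A. B. (2024a) Linear cost and exponentially convergent approximation of Gaussian Matérn processes on intervals. arXiv:2410.13000.

Bolin, D., Simas, A. B. and Xiong, Z. (2024b) Covariance-based rational approximations of fractional SPDEs for computationally efficient Bayesian inference. *J. Comput. Graph. Statist.*, 33, 64–74.

Bonito, A. and Pasciak, J. E. (2015) Numerical approximation of fractional powers of elliptic operators. *Math. Comp.*, 84, 2083–2110.

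Bungartz, H.-J. and Griebel, M. (2004) Sparse grids. *Acta Numer.*, 13, 147–269.

Fonseca, T. C. O. and Steel, M. F. J. (2011) A general class of nonseparable space–time covariance models. *Environmetrics*, 22, 224–242.

Furset, S. K. (2024) Spectral approximation of a new class of stochastic fractional evolution equations. arXiv:2406.19799.

Furset, S. K., Fuglstad, G.-A. and Jakobsen, E. R. (2026) ARMA approximation of a non-separable spatio-temporal model with fractional smoothnesses in space and time. arXiv:2604.26535.

Harbrecht, H., Herrmann, L., Kirchner, K. and Schwab, C. (2021) Multilevel approximation of Gaussian random fields: covariance compression, estimation and spatial prediction. arXiv:2103.04424.

Kato, T. (1960) Note on fractional powers of linear operators. *Proc. Japan Acad.*, 36, 94–96.

Kirchner, K. and Willems, J. (2022) Regularity theory for a new class of fractional parabolic stochastic evolution equations. arXiv:2205.00248.

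Lindgren, F., Bakka, H., Bolin, D., Krainski, E. and Rue, H. (2024) A diffusion-based spatio-temporal extension of Gaussian Matérn fields. *SORT*, 48, 3–66. arXiv:2006.04917.

Lindgren, F., Rue, H. and Lindström, J. (2011) An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Statist. Soc. B*, 73, 423–498.

Ma, C. (2002) Spatio-temporal covariance functions generated by mixtures. *Math. Geol.*, 34, 965–975.

Nychka, D., Bandyopadhyay, S., Hammerling, D., Lindgren, F. and Sain, S. (2015) A multiresolution Gaussian process model for the analysis of large spatial datasets. *J. Comput. Graph. Statist.*, 24, 579–599.

Thomée, V. (2006) *Galerkin Finite Element Methods for Parabolic Problems*, 2nd edn. Springer.

Trefethen, L. N. (2013) *Approximation Theory and Approximation Practice*. SIAM.

## Appendix A. Distances between Gaussian fields

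We also regard $D_\kappa$ as a function of the two covariance operators. Both $D_1$ and $D_2^{1/2}$ are metrics. We use the following standard facts.

**(D1)** $D_\kappa(\sum_n\Sigma_n,\sum_n\Sigma_n')\le\sum_nD_\kappa(\Sigma_n,\Sigma_n')$. For $\kappa=2$, add independent couplings, whose differences are centred and hence orthogonal.

**(D2)** If $0\le\Sigma_0\le\Sigma$ and $\Sigma_0\le\Sigma'$, then $D_\kappa(\Sigma,\Sigma')\le\operatorname{tr}(\Sigma+\Sigma'-2\Sigma_0)$. For $\kappa=2$, give the two fields a common summand with covariance $\Sigma_0$. For fields with spectra $g$ and $g'$, the common spectrum $\min(g,g')$ gives $D_\kappa\le(T/2\pi)\sum_k\int|g-g'|(\omega,\lambda_k)\,\mathrm d\omega$.

**(D3)** $D_2(\Lambda\otimes\Gamma,\Lambda'\otimes\Gamma)\le D_2(\Lambda,\Lambda')\operatorname{tr}\Gamma$, and likewise in the other factor. Use an independent copy of a coupling along each eigenvector of $\Gamma$.

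**(D4)** $D_1(\Sigma,\Sigma')\le\{(\operatorname{tr}\Sigma)^{1/2}+(\operatorname{tr}\Sigma')^{1/2}\}D_2(\Sigma,\Sigma')^{1/2}$. Take expectations in $u\otimes u-u'\otimes u'=(u-u')\otimes u+u'\otimes(u-u')$ and apply the Cauchy–Schwarz inequality.

**(D5)** If $u'$ takes values in the range of an orthogonal projector $\Pi$, then $D_\kappa(u,u')\ge\operatorname{tr}\{(1-\Pi)\Sigma\}$. Indeed, applying $1-\Pi$ to both fields increases neither distance and annihilates $u'$.

## Appendix B. GMRF representations of the separable components

The covariance operator for the spectrum $g_{\xi,\zeta}$ is $\Lambda_\xi\otimes\Gamma_\zeta$, where $\Lambda_\xi$ is the temporal factor and $\Gamma_\zeta=\{1+(L/\zeta)^q\}^{-1}$. Since $q>d/2$ and $\lambda_k\asymp k^{2/d}$,

$$
\operatorname{tr}\Lambda_\xi\lesssim\xi,\qquad\operatorname{tr}\Gamma_\zeta\lesssim v(\zeta):=\min(\zeta^q,\zeta^{d/2}). \tag{10}
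$$

### B.1. The temporal factor

We use the standard state-space form of a continuous autoregression, as do Bolin et al. (2024a). Write $1+\omega^{2p}=|P(\mathrm i\omega)|^2$, with $P$ real and monic and with roots in the open left half-plane. Let $z$ have spectral density $\{2\pi(1+\omega^{2p})\}^{-1}$.

The vector $Z=(z,\dots,z^{(p-1)})^\top$ is the stationary solution of $\mathrm dZ=\mathbf AZ\,\mathrm dt+\mathbf e\,\mathrm dW$. Here $\mathbf A$ is the companion matrix of $P$, $\mathbf e$ is the last unit vector and $W$ is a Brownian motion. The pair $(\mathbf A,\mathbf e)$ is controllable, so

$$\boldsymbol\Omega(\Delta)=\int_0^\Delta e^{t\mathbf A}\mathbf e\mathbf e^\top e^{t\mathbf A^\top}\mathrm dt$$

is positive definite for $0<\Delta\le\infty$. For knots $t_l$, put $Z_l=Z(\xi t_l)$ and $\Delta_l=\xi(t_l-t_{l-1})$. The precision of $(Z_l)$ has the block tridiagonal quadratic form

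$$
Z_0^\top\boldsymbol\Omega(\infty)^{-1}Z_0+\sum_{l\ge1}(Z_l-e^{\Delta_l\mathbf A}Z_{l-1})^\top\boldsymbol\Omega(\Delta_l)^{-1}(Z_l-e^{\Delta_l\mathbf A}Z_{l-1}).
$$

The process $z_\xi(t)=\xi^{1/2}z(\xi t)$ has covariance $\Lambda_\xi$, so $\mathbf J_\xi$ is a diagonal rescaling of this matrix.

**Lemma 1.** *If $\xi\le2^i$, the covariance $\widetilde\Lambda$ of the Hermite interpolant of $z_\xi$ in $U_i$ satisfies $\operatorname{tr}\widetilde\Lambda\lesssim\xi$ and $D_2(\Lambda_\xi,\widetilde\Lambda)\lesssim\xi(\xi2^{-i})^{2p-1}$.*

*Proof.* The spectral density of $z^{(p-1)}$ is at most $(2\pi\omega^2)^{-1}$, so $\mathrm E|z^{(p-1)}(t)-z^{(p-1)}(0)|^2\le|t|$. Let $y$ be $z$ minus its Taylor polynomial of degree $p-1$ at zero. Repeated integration gives $\mathrm E|y^{(k)}(t)|^2\le\Delta^{2p-1-2k}$ for $0\le t\le\Delta$ and $k<p$.

Hermite interpolation $\mathcal H$ on $[0,\Delta]$ reproduces the Taylor polynomial, so $z-\mathcal Hz=y-\mathcal Hy$. By scaling, $|\mathcal Hy(t)|\lesssim\sum_{k<p}\Delta^k|y^{(k)}(\Delta)|$. Hence $\mathrm E|z(t)-\mathcal Hz(t)|^2\lesssim\Delta^{2p-1}$. Taking $\Delta=\xi T2^{-i}$ and using stationarity gives the bound on $D_2$. The trace bound follows from (10) and the triangle inequality. ∎

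### B.2. The spatial factor

The next lemma is a Hilbert–Schmidt analogue of the error estimates for non-smooth data in Thomée (2006, Chapter 3).

**Lemma 2.** *Let $h=2^{-j}$ and $\sigma=\max(\zeta,1)$, and suppose that $\delta=h\sigma^{1/2}\le1$. There is an $\ell\lesssim1+\log(1/\delta)$ for which the field in $V_j$ with coefficient precision (5) has covariance $\widetilde\Gamma$ satisfying $\operatorname{tr}\widetilde\Gamma\lesssim v(\zeta)$ and $D_2(\Gamma_\zeta,\widetilde\Gamma)\lesssim v(\zeta)\delta^{2r}$.*

*Proof.* *Step 1: powers of the resolvent.* Let $R=\sigma(L+\sigma)^{-1}$, $R_h=\sigma(L_h+\sigma)^{-1}P_h$ and $Y=R_h-R$. With $G=L^{-1}$ and $G_h=L_h^{-1}P_h$,

$$
Y=\sigma(1+\sigma G_h)^{-1}(G_h-G)(1+\sigma G)^{-1}.
$$

The two inverses are contractions, and the last one commutes with $L$. Since $\|LR\|\le\sigma$ and $\|R\|\le1$, (F3) gives

$$
\|YR^\theta\|\lesssim\delta^{\min(2+2\theta,r)},\qquad\theta\ge0. \tag{11}
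$$

Put $m_0=\lfloor d/4\rfloor+1$ and $n=r-2+m_0$. Then $n\ge r-1$, and $q/2-n\ge m_0$ by (4).

Expanding $(R+Y)^n-R^n$ gives finitely many products $R^{k_0}YR^{k_1}\cdots YR^{k_l}$, with $l\ge1$ and $l+k_0+\dots+k_l=n$. Taking adjoints if necessary, we may assume $k_0\le k_l$, so that $2k_0\le n-1$. Apply (11) to each factor $YR^{k_\mu}$. Since $\sum_{\mu\ge1}(2+2k_\mu)=2(n-k_0)\ge n+1\ge r$, we obtain

$$
\|R_h^n-R^n\|\lesssim\delta^r. \tag{12}
$$

*Step 2: the Galerkin covariance.* Let $\Gamma_h=\{1+(L_h/\zeta)^q\}^{-1}P_h$ and

$$
\varphi(x)=x^{q/2-n}\{(\zeta x/\sigma)^q+(1-x)^q\}^{-1/2}.
$$

Then $\Gamma_\zeta^{1/2}=(\zeta/\sigma)^{q/2}\varphi(R)R^n$, and the same identity relates $\Gamma_h$ and $R_h$.

The spectra of $R$ and $R_h$ lie in $[0,\sigma/(1+\sigma)]$. On this interval the expression in braces is at least $2^{-q}$, because either $\zeta=\sigma$ or $x\le1/2$. Thus $\varphi$ has Lipschitz constant $O(1)$ there, and $\varphi(x)\lesssim x^{m_0}$.

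The eigenvalues $x_k=\sigma/(\sigma+\lambda_k)$ of $R$ satisfy $\sum_kx_k^{2m_0}\lesssim\sigma^{d/2}$. By the min–max principle they dominate those of $R_h$, so $\|\varphi(R_h)\|_{\rm HS}^2\lesssim\sigma^{d/2}$. Now write

$$
\varphi(R_h)R_h^n-\varphi(R)R^n=\varphi(R_h)(R_h^n-R^n)+\{\varphi(R_h)-\varphi(R)\}R^n.
$$

By (12), the first term has squared Hilbert–Schmidt norm $O(\sigma^{d/2}\delta^{2r})$. The same holds for the second, because the spectral theorem for $R_h$ and (11) give

$$
x_k^n\|\{\varphi(R_h)-\varphi(x_k)\}e_k\|\lesssim x_k^n\|Ye_k\|\lesssim\delta^rx_k^{n+1-r/2}\le\delta^rx_k^{m_0}.
$$

Driving both fields with the same white noise therefore yields

$$
D_2(\Gamma_\zeta,\Gamma_h)\le\|\Gamma_\zeta^{1/2}-\Gamma_h^{1/2}\|_{\rm HS}^2\lesssim(\zeta/\sigma)^q\sigma^{d/2}\delta^{2r}=v(\zeta)\delta^{2r}.
$$

*Step 3: the mass matrix.* Let $\mathbf X=\mathbf C^{-1/2}\mathbf K\mathbf C^{-1/2}$ and $\mathbf H=\mathbf I-\mathbf C/\|\mathbf C\|$. We have $\mathbf X\ge\mathbf I$. By (F1), $\|\mathbf X\|\lesssim h^{-2}$ and $0\le\mathbf H\le\vartheta\mathbf I$ for a fixed $\vartheta<1$. The coefficient precision $\mathbf S^0$ corresponding to $\Gamma_h$, and the matrix (5), satisfy

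$$
\mathbf C^{-1/2}\mathbf S^0\mathbf C^{-1/2}=\mathbf I+\zeta^{-q}\mathbf X^q,\qquad
\mathbf C^{-1/2}\mathbf S_\zeta\mathbf C^{-1/2}=\mathbf I+\zeta^{-q}\mathbf X\{(\mathbf I-\mathbf H^\ell)\mathbf X\}^{q-1}.
$$

The first matrix is at least $(\sigma/\zeta)^q\mathbf I$. By telescoping, the difference of the two has norm $O(\zeta^{-q}h^{-2q}\vartheta^\ell)$. Hence $(1-\epsilon)\mathbf S^0\le\mathbf S_\zeta\le(1+\epsilon)\mathbf S^0$ with $\epsilon\lesssim\delta^{-2q}\vartheta^\ell$.

Choose $\ell\lesssim1+\log(1/\delta)$ so that $\epsilon\le\delta^{2r}/2$. Then $(1+\epsilon)^{-1}\Gamma_h\le\widetilde\Gamma\le(1-\epsilon)^{-1}\Gamma_h$. Since $\operatorname{tr}\Gamma_h\le\operatorname{tr}\Gamma_\zeta$, the trace bound follows, and (D2) gives $D_2(\Gamma_h,\widetilde\Gamma)\lesssim\epsilon v(\zeta)$. Together with Step 2, this proves the lemma. ∎

## Appendix C. Collected proofs

We abbreviate $a=\alpha_s$, $b=\alpha_t$ and $c=\alpha_e$. Note that $ab+c=\nu_s+(a+d)/2$, and that $c>d/2$ if $a=0$.

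### C.1. Proof of Theorem 1

Put $\phi=\pi/p\le\pi/2$ and $\chi=a\pi/q<\pi/2$. For a small fixed $\epsilon_0>0$, consider the region

$$|\arg\omega|<\pi/(2p)+\epsilon_0,\qquad|\arg\lambda|<\pi/q+\epsilon_0.$$

There, $|\arg\omega^2|+|\arg\lambda^a|\le\theta_0$ for some $\theta_0<\pi$. The sum $\omega^2+\lambda^a$ has argument between those of its terms, and modulus at least $\cos(\theta_0/2)(|\omega|^2+|\lambda|^a)$. Hence $f$ is holomorphic in this region, and

$$
|f(\omega,\lambda)|\lesssim f(|\omega|,|\lambda|)\le|\omega|^{-b}|\lambda|^{-(ab/2+c)}. \tag{13}
$$

Let $n\ge2$ be an integer. Suppose that $\psi$ is holomorphic near the sector $|\arg z|\le\pi/n$, $z\ne0$, with $|\psi(z)|\lesssim|z|^{-\theta}$ for some $0<\theta<n$. For $x>0$, the function $\psi(z)nz^{n-1}/(z^n-x^n)$ has no singularity in the sector other than $x$, where the residue is $\psi(x)$. Its integrals over small and large arcs tend to zero, so

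$$
\psi(x)=\frac n{2\pi\mathrm i}\int_0^\infty\frac{\psi(\xi e^{-\mathrm i\pi/n})-\psi(\xi e^{\mathrm i\pi/n})}{1+(x/\xi)^n}\frac{\mathrm d\xi}\xi.
$$

Apply this in $\omega$ with $n=2p$, and in $\lambda$ with $n=q$. Since $0<b<2p$ and $0<ab/2+c<q$, the bound (13) justifies both steps and gives absolute convergence. The four boundary values form two conjugate pairs, which yields (3) for $\omega>0$. Symmetry and monotone convergence give the remaining values of $\omega$.

For positivity, let $Z_\pm=\xi^2e^{\mathrm i\phi}+\zeta^ae^{\pm\mathrm i\chi}$ and $\theta_\pm=\arg Z_\pm$. These two numbers have the same positive real part. Also $|\operatorname{Im}Z_-|\le\operatorname{Im}Z_+$, strictly if $a>0$. Thus

$$
|Z_-|\le|Z_+|,\qquad|\theta_-|\le\theta_+\le\max(\phi,\chi),\qquad-\chi\le\theta_-\le\phi.
$$

With $A_\pm=b\theta_\pm\pm c\pi/q$, we have

$$
w=\frac{pq}{\pi^2}\,\zeta^{-c}\left(|Z_-|^{-b}\cos A_--|Z_+|^{-b}\cos A_+\right).
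$$

By (2), $|A_-|\le\max\{b\phi,(ab+c)\pi/q\}\le\pi/2$ and $A_+\le\pi$. Moreover, $|A_-|<A_+$. For $a>0$ this follows from $|\theta_-|<\theta_+$, and for $a=0$ from $\theta_-=\theta_+>0$ and $c>0$. Therefore

$$
|Z_-|^{-b}\cos A_-\ge|Z_+|^{-b}\cos A_->|Z_+|^{-b}\cos A_+,
$$

so $w>0$. ∎

### C.2. Discretisation of one cell

For $(i,j)\in\mathbb Z^2$, define the box $B_{ij}=(2^{i-1},2^i]\times(4^{j-1},4^j]$. Write $i_+=\max(i,0)$ and $i_-=\max(-i,0)$. For $i,j\ge0$, the *cell* $(i,j)$ is the union of the boxes $B_{kl}$ with $(k_+,l_+)=(i,j)$. Let $f_{ij}$ be the part of the integral (3) over this cell, so that $f=\sum_{i,j\ge0}f_{ij}$. Put

$$
F_{ij}=f(2^i,4^j)\asymp4^{-b\max(i,aj)-cj},\qquad s_{ij}=2^{i+dj}F_{ij},\qquad i,j\ge0. \tag{14}
$$

As a function of $i$, the resulting expression for $s_{ij}$ increases geometrically up to $i=aj$ and then decreases geometrically. As a function of $j$, it equals $2^{(1-2b)i+(d-2c)j}$ while $aj\le i$. If $a>0$, it then decreases geometrically from the value $4^{-\nu_si/a}$. Consequently,

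$$
\sum_{i\ge0}s_{ij}\asymp4^{-\nu_sj},\qquad\sum_{j\ge0}s_{ij}\asymp4^{-\nu_ti}(1+i)^{[c=d/2]}. \tag{15}
$$

We measure spectra in the norm

$$
\|g\|_*=\sum_k\int|g(\omega,\lambda_k)|\,\mathrm d\omega+\sup_{\lambda\ge1}\int|g(\omega,\lambda)|\,\mathrm d\omega.
$$

By (10) and $\min(1,\zeta^q)\le v(\zeta)$, we have $\|g_{\xi,\zeta}\|_*\lesssim\xi v(\zeta)$.

**Lemma 3.** *We have $\|f_{ij}\|_*\lesssim s_{ij}$. For each integer $m\ge1$, there are $O(m^{2+[i=0]+[j=0]})$ nodes in the cell and weights $w_n>0$ such that*

$$
\sum_nw_n\xi_nv(\zeta_n)\lesssim s_{ij},\qquad\Big\|f_{ij}-\sum_nw_ng_{\xi_n,\zeta_n}\Big\|_*\lesssim2^{-m}s_{ij}.
$$

*Proof.* For $\zeta\le1$ we have $f(\xi,\zeta)v(\zeta)\le\zeta^{q-ab-c}f(\xi,1)\le\zeta f(\xi,1)$. For $\xi\le1\le\zeta$ we have $f(\xi,\zeta)\le2^bf(1,\zeta)$. Hence

$$
f(2^k,4^l)\,2^kv(4^l)\lesssim2^{-k_--l_-}s_{k_+l_+},\qquad k,l\in\mathbb Z. \tag{16}
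$$

In the variables $(\log\xi,\log\zeta)$, all boxes are translates of one rectangle. The function $w$ is a linear combination of four rotated values of $f$. By (13), it extends holomorphically to a complex neighbourhood of fixed size of $B_{kl}$, with modulus $O\{f(2^k,4^l)\}$.

Shrink the neighbourhood so that $\xi^{-2p}$ and $\zeta^{-q}$ have positive real parts. Then $g_{\xi,\zeta}(\omega,\lambda)$ is also holomorphic there, with modulus $O\{g_{2^k,4^l}(\omega,\lambda)\}$ uniformly in $\omega\in\mathbb R$ and $\lambda>0$. In particular, the contribution of $B_{kl}$ to (3) has norm at most a constant times the right side of (16). Summing over the boxes of the cell gives the first claim.

For a function that is holomorphic and bounded by $M$ in a fixed neighbourhood of an interval, the $n$-point Gauss–Legendre rule has error $O(Me^{-\theta n})$ for a fixed $\theta>0$ (Trefethen, 2013, Chapter 19). Apply it in both logarithmic variables with $O(m)$ points. The error on $B_{kl}$ is then $O\{2^{-m}f(2^k,4^l)g_{2^k,4^l}\}$, pointwise in $(\omega,\lambda)$.

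The weights $w_n$ are the Gauss weights multiplied by $w(\xi_n,\zeta_n)$. They are positive by Theorem 1, and their sum over $B_{kl}$ is $O\{f(2^k,4^l)\}$. Use this rule on the boxes of the cell with $k,l\ge-m$, and discard the other boxes. Summing (16) gives both bounds. ∎

**Lemma 4.** *Let $0\le i\le i'$ and $0\le j\le j'$, and put*

$$
m=1+(i'-i)+(j'-j),\qquad\epsilon=2^{-(p-1/2)(i'-i)}+2^{-r(j'-j)}.
$$

*There is a non-empty finite family of independent fields in $U_{i'}\otimes V_{j'}$ whose precision matrices $w_n^{-1}\mathbf J_{\xi_n}\otimes\mathbf S_{\zeta_n}$ have $O(m^{4+d}2^{i'+dj'})$ non-zero entries in total. For $\kappa=1,2$, the distance $D_\kappa$ between their sum and the field with spectrum $f_{ij}$ is $O(s_{ij}\epsilon^\kappa)$.*

*Proof.* Apply Lemma 3 with $2pm$ in place of $m$. This gives $O(m^4)$ components. By (D2), the quadrature error is $O(2^{-2pm}s_{ij})$, and $2^{-2pm}\le\epsilon^\kappa$.

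Discretise each component at levels $i'$ and $j'$, using Lemmas 1 and 2. In the cell, $\xi_n\le2^i$ and $4^{j-1}\le\max(\zeta_n,1)\le4^j$, so $2^{j-j'-1}\le\delta\le2^{j-j'}$ and $\ell\lesssim m$. Each precision matrix therefore has $O(2^{i'+dj'})$ rows with $O(m^d)$ non-zero entries each.

By (D3) and the triangle inequality, component $n$ has $D_2$ error $O\{w_n\xi_nv(\zeta_n)\epsilon^2\}$. By (D4), its $D_1$ error is $O\{w_n\xi_nv(\zeta_n)\epsilon\}$. Now sum over $n$, using (D1) and Lemma 3. ∎

### C.3. Proof of Theorem 2

*Choice of levels.* Keep the cells with $i\le I$ and $j\le J$. For such a cell, put $l=I-i$ and apply Lemma 4 with

$$
i'=I-\lfloor l/(2p)\rfloor,\qquad j'=\min(J,\,j+pl).
$$

Then $m\lesssim1+l$ and, for fixed $l$, $\sum_{j\le J}2^{dj'}\lesssim(1+l)2^{dJ}$. The block diagonal precision matrix $\mathbf Q_0$ of all the components therefore has at most a constant times

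$$
2^{I+dJ}\sum_{l\ge0}(1+l)^{5+d}2^{-l/(2p)}\lesssim n_tn_s
$$

non-zero entries.

*Error.* Let $\tilde u$ be the sum of all the components, and put

$$\theta=(p-\tfrac12)\Big(1-\frac1{2p}\Big)=p-1+\frac1{4p}.$$

Then $2b-1<\theta<rp$. Since $i'-i\ge l\{1-1/(2p)\}$, we have $\epsilon^\kappa\lesssim2^{-\theta l}+2^{-\kappa r(J-j)}$. The definition of $s_{ij}$ also gives $s_{ij}\le2^{(2b-1)l}s_{Ij}$. By (D1), Lemma 4 and (15), the retained cells contribute at most a constant times

$$
\sum_{l\ge0}2^{-(\theta-2b+1)l}\sum_{j\ge0}s_{Ij}+\sum_{j=0}^J4^{-\nu_sj}2^{-\kappa r(J-j)}.
$$

These two sums are bounded by constant multiples of the two terms in (7). By (D2) and Lemma 3, the discarded cells contribute $O(\sum_{i>I}\sum_js_{ij}+\sum_{j>J}\sum_is_{ij})$, which obeys the same bound by (15).

*Assembly.* Group the components by spatial level $j'$, in increasing order. Order each group by non-decreasing temporal level. The cell $(I,j')$ has levels $(I,j')$, so every group $0,\dots,J$ is non-empty and ends at temporal level $I$.

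Replace each component by the sum of itself and the earlier members of its group. For the last member of each group, add all components of the earlier groups as well. By nestedness, each partial sum lies in the same space as the component it replaces. The final partial sum is $\tilde u\in U_I\otimes V_J$.

Each component equals its partial sum minus at most two earlier partial sums. Thus the component coefficients equal $\mathbf Mx$, where $x$ collects the coefficients of the partial sums and $\mathbf M$ is unit block triangular. The precision of $x$ is $\mathbf Q=\mathbf M^\top\mathbf Q_0\mathbf M$, which is positive definite and has the form (6).

The temporal inclusion matrices have at most $2p$ non-zero entries per row. Together with (F2), this shows that the rows $\mathbf m_k$ of $\mathbf M$ have $O(1)$ non-zero entries. Since $\mathbf Q=\sum_{k,l}(\mathbf Q_0)_{kl}\mathbf m_k^\top\mathbf m_l$, it has $O(n_tn_s)$ non-zero entries. Its dimension is no larger, because its diagonal is positive. This proves (i).

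*Lower bound.* The covariance $\Sigma$ of $u$ is the direct sum of the covariance operators $\Sigma_k$ of the modes $z_k$ on $L^2(0,T)$. Let $\mu_{nk}$ be the $n$th largest eigenvalue of $\Sigma_k$.

Take a unit vector $\psi$ in the span of $\sin(\pi lt/T)$, $1\le l\le n$, and extend it by zero. Then $|\hat\psi|^2/(2\pi)$ is a probability density with second moment $\|\psi'\|^2\le(\pi n/T)^2$. Since $f$ is convex and decreasing in $\omega^2$, Jensen's inequality gives $\langle\Sigma_k\psi,\psi\rangle\ge f(\pi n/T,\lambda_k)$. By the min–max principle,

$$
\mu_{nk}\gtrsim F_{ij}\qquad\text{for }2^i\le n<2^{i+1},\quad2^{dj}\le k<2^{d(j+1)}. \tag{17}
$$

There are at least $2^{i+dj}$ such pairs $(n,k)$.

We use Ky Fan's principle: if $\Pi$ is an orthogonal projector of rank $n$ and $A\ge0$ has finite trace, then $\operatorname{tr}\{(1-\Pi)A\}$ is at least the sum of all but the $n$ largest eigenvalues of $A$. Applying (D5) to $U\otimes L^2(\mathcal D)$ gives

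$$
D_\kappa(u,u')\ge\sum_k\sum_{n>n_t}\mu_{nk}\gtrsim\sum_js_{ij},
$$

where $i$ is the least integer with $2^i>n_t$.

The time-integrated spatial covariance has the non-increasing eigenvalues $\operatorname{tr}\Sigma_k$. Applying (D5) to $L^2(0,T)\otimes V$ therefore gives

$$
D_\kappa(u,u')\ge\sum_{k>n_s}\operatorname{tr}\Sigma_k\gtrsim\sum_is_{ij},
$$

where $j$ is the least integer with $2^{dj}>n_s$. Now (8) follows from (15). ∎

### C.4. Proof of Theorem 3

*Counting cells.* Let $\gamma=1/(2\rho+1)<1$ and $\mathcal N(\eta)=\sum_{F_{ij}\ge\eta}2^{i+dj}$. Write $\eta=4^{-y}$. By (14), up to a bounded change in $y$, the condition $F_{ij}\ge\eta$ means that $j\le y/(ab+c)$ and $i\le(y-cj)/b$. Thus, for $0<\eta\le F_{00}$,

$$
\mathcal N(\eta)\asymp2^{y/b}\sum_{0\le j\le y/(ab+c)}2^{(d-c/b)j}\asymp\eta^{-\gamma}\{\log(2/\eta)\}^{[c=bd]}. \tag{18}
$$

Here we used that $2\gamma=1/b$ if $c\ge bd$, and $2\gamma=(a+d)/(ab+c)$ if $c\le bd$. For $\eta>F_{00}$ we have $\mathcal N(\eta)=0$. By (18), we can choose $\eta$ with $2N\le\mathcal N(\eta)\lesssim N$, and then $\eta N\asymp E_N$.

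Put $x_{ij}=\log_2(F_{ij}/\eta)$, and group the cells by the integer part of $x_{ij}$. For every fixed $\theta<\gamma$, (18) gives

$$
\sum_{x_{ij}\ge0}2^{i+dj}2^{\theta x_{ij}}\lesssim\sum_{l\ge0}2^{\theta l}\mathcal N(2^l\eta)\lesssim N. \tag{19}
$$

Since $\gamma<1$, it also gives

$$
\sum_{x_{ij}<0}s_{ij}\le\eta\sum_{l\ge0}2^{-l}\mathcal N(2^{-l-1}\eta)\lesssim\eta N. \tag{20}
$$

*Construction.* Let $\Theta=d/r+1/(p-1/2)$. As $2\rho=(1-\gamma)/\gamma$, condition (9) allows us to choose $\beta$ with $(1-\gamma)/\kappa<\beta<\gamma/\Theta$. Keep the cells with $x_{ij}\ge0$, and apply Lemma 4 with

$$
i'=i+\lceil\beta x_{ij}/(p-1/2)\rceil,\qquad j'=j+\lceil\beta x_{ij}/r\rceil.
$$

The cell then has $O\{2^{i+dj}(1+x_{ij})^{4+d}2^{\beta\Theta x_{ij}}\}$ non-zero entries, and its error is $O\{\eta2^{i+dj}2^{(1-\kappa\beta)x_{ij}}\}$. Both $\beta\Theta$ and $1-\kappa\beta$ are less than $\gamma$. By (19) and (20), the total number of non-zero entries is $O(N)$ and the total error is $O(\eta N)=O(E_N)$.

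Every retained cell has $j'\lesssim\log N$, so there are $O(\log N)$ spatial levels. Form partial sums within each level as in Appendix C.3, without linking different levels. This gives (6) with $O(N)$ non-zero entries, and $\tilde u$ is the sum of the last partial sums of the levels. This proves (i).

*Lower bound.* By (17), $\Sigma$ has at least $\mathcal N(\eta)\ge2N$ eigenvalues that are $\gtrsim\eta$. Ky Fan's principle and (D5) give $D_\kappa(u,u')\gtrsim N\eta\asymp E_N$. ∎

### C.5. Proof of Proposition 1

Apply Lemma 3 with parameter $m$ to the cells with $i,j\le m$. This gives a spectrum $\tilde f=\sum_nw_ng_{\xi_n,\zeta_n}$ with $O(m^4)$ terms. By (15), $\|f-\tilde f\|_*\lesssim2^{-\theta m}$ for a fixed $\theta>0$.

In the generalised eigenbasis, the exact and approximate covariance matrices are block diagonal. For an eigenvalue $\lambda$, let $\boldsymbol\Sigma_\lambda$ and $\widetilde{\boldsymbol\Sigma}_\lambda$ be the $n_t\times n_t$ blocks. They are sampled from the spectra $f(\cdot,\lambda)$ and $\tilde f(\cdot,\lambda)$, so their entries differ by $O(2^{-\theta m})$. Hence $\|\boldsymbol\Sigma_\lambda-\widetilde{\boldsymbol\Sigma}_\lambda\|\lesssim n_t2^{-\theta m}$.

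Fix a smooth real function $\psi$ with unit $L^2$ norm and support in $(0,1)$. Then

$$
f(\omega,\lambda)\ge(1+\tau^2\omega^2)^{-b}f(1/\tau,\lambda)\gtrsim f(1/\tau,\lambda_{\max})|\hat\psi(\tau\omega)|^2.
$$

The covariance function with spectral density $|\hat\psi(\tau\omega)|^2/(2\pi)$ equals $1/\tau$ at lag zero and vanishes at lags of at least $\tau$. Therefore $\boldsymbol\Sigma_\lambda\gtrsim\tau^{-1}f(1/\tau,\lambda_{\max})\mathbf I$.

A choice of $m\asymp\log\{2n_t\lambda_{\max}/(\tau\varepsilon)\}$ makes $\|\boldsymbol\Sigma_\lambda-\widetilde{\boldsymbol\Sigma}_\lambda\|$ at most $\varepsilon$ times the smallest eigenvalue of $\boldsymbol\Sigma_\lambda$, for every $\lambda\in[1,\lambda_{\max}]$. This gives the stated bounds. ∎
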